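# Experimenting With Causation: The Cost of Interventions That Cannot Be Undone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an epistemic causal model, an intervention can be overwritten but never withdrawn. An agent who experiments on a system may therefore destroy what she wanted to find out. We ask how many identical copies of the system she needs in order to learn everything that experiments can reveal, when the number of interventions is unrestricted. For deterministic recursive models we answer this exactly, for every causal diagram and every choice of manipulable and observable variables, in the worst case over finite ranges, laws and epistemic states. The answer is a parameter of the diagram that generalizes the dimension of a partial order. With one observable variable it is the width of a family of paths. Deciding whether a given number of copies (written in binary) suffices is PSPACE-complete for one observable and NEXPTIME-complete in general. Whether one copy suffices is decidable in polynomial time.

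## 1 Introduction

Barbero, Schulz, Smets, Velázquez-Quesada and Xie [3] equip a causal model with a set of valuations that an agent considers possible. Two operations act on these *epistemic causal models*: interventions change the system, and announcements inform the agent. The authors read their logic as one of thought experiments. They name actual experiments as the next step, and take that step in [4].

One difference between the two kinds of experiment is already present in the semantics of [3]. Each thought experiment starts from the original model. Each actual experiment starts from the model that the previous one left behind, where some values and laws have been overwritten. A variation on the sprinkler example of [3] shows why this matters.

**Example 1.** A sprinkler runs exactly when a button is pushed and two circuit breakers are both closed. Billie sees the button and the sprinkler. She cannot see the breakers, but can force either into any position by remote control. She pushes the button, nothing happens, and she wants to know which breakers were open. She forces the first one closed, and still nothing happens. Now she knows that the second was open, but she will never learn whether the first was. Starting with the second breaker leads to the same difficulty.

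Billie could have answered either question, but she cannot answer both. Two identical installations would have been enough. So we ask: *how many copies of a system must an agent use up to learn all that can be learned about it?* To our knowledge, this has not been asked for causal models.

We determine the worst case over all models with a given diagram and arbitrary finite ranges. Each path from an exogenous variable to the first observable on it imposes one constraint: the manipulable variables feeding into the path must be touched before those on it. The number of copies needed is the least number of linear orders that, between them, meet all these constraints (Theorem 1).

In particular, one copy suffices if the agent can see every variable she can set. If she can set $h$ variables that she cannot see, then $2^h$ copies suffice, and some diagrams require that many.

**Outline.** Section 2 recalls epistemic causal models, and Section 3 explains what limits a sequence of actual experiments. Section 4 defines the cost and the graphical parameter. Section 5 proves that they coincide, and Section 6 classifies the complexity of computing them. Section 7 discusses earlier work. The two hardness proofs are in the Appendix.

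## 2 Epistemic causal models

We follow [3]. A *signature* $\mathcal S=\langle\mathcal U,\mathcal V,\mathcal R\rangle$ has finitely many exogenous variables $\mathcal U$ and endogenous variables $\mathcal V$, each with a finite non-empty range.

**Definition 1 (Epistemic causal model).** An *epistemic causal model* is a triple $E=\langle\mathcal S,\mathcal F,\mathcal T\rangle$. Here $\mathcal F$ gives each endogenous variable a structural function of the other variables, with no cyclic dependencies, and $\mathcal T$ is a non-empty set of valuations complying with $\mathcal F$.

An *assignment* $\alpha$ gives values to a set $\operatorname{dom}\alpha$ of variables, which may be of either kind.

**Definition 2 (Intervention).** The valuation $\mathcal A_\alpha$ follows $\alpha$ on $\operatorname{dom}\alpha$, agrees with $\mathcal A$ on the other exogenous variables, and obeys $\mathcal F$ at the other endogenous variables. The model $E_\alpha$ has the valuations $\mathcal A_\alpha$ for $\mathcal A\in\mathcal T$. Its functions for the endogenous variables in $\operatorname{dom}\alpha$ are the corresponding constants.

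The formula $[\alpha]\varphi$ holds at $(E,\mathcal A)$ if $\varphi$ holds at $(E_\alpha,\mathcal A_\alpha)$. The formula $K\varphi$ says that $\varphi$ holds throughout $\mathcal T$. The announcement $[\psi!]$ removes from $\mathcal T$ the valuations where $\psi$ fails.

We will use the law of *composition*, which is immediate from Definition 2:
$$\text{if } X\notin\operatorname{dom}\alpha \text{ and } \mathcal A_\alpha(X)=x, \text{ then } \mathcal A_{\alpha\cup\{X=x\}}=\mathcal A_\alpha .$$

## 3 Limitations of actual experiments

Write $\alpha;\beta$ for the assignment that follows $\beta$ on $\operatorname{dom}\beta$ and follows $\alpha$ on the rest of $\operatorname{dom}\alpha$. As in Briggs's treatment of nested counterfactuals [6], intervening with $\alpha$ and then with $\beta$ has the same effect as intervening with $\alpha;\beta$. An agent may change the value of a variable she has taken over as often as she likes. The set of variables she has taken over can only grow.

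Suppose her interventions so far amount to $\alpha$, and she sees $Y=y$. About the original system, she has learned exactly what an announcement of the counterfactual $[\alpha]Y{=}y$ would have told her. The language of [3] allows any sequence of such announcements. A single system delivers only the sequences whose antecedents have increasing domains. Counting copies measures this gap.

## 4 Laboratories and signal paths

**Definition 3 (Laboratory).** A *laboratory* is a triple $L=\langle G,M,O\rangle$, where

- $G$ is a directed acyclic graph on $\mathcal U\cup\mathcal V$ with no edges into $\mathcal U$;
- $M\subseteq\mathcal U\cup\mathcal V$ is the set of *manipulable* variables;
- $O\subseteq\mathcal U\cup\mathcal V$ is the set of *observable* variables.

A *model for $L$* is an epistemic causal model on these variables, with any finite ranges, in which each structural function depends only on the variable's parents in $G$.

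A *test* is an assignment with domain contained in $M$. It *separates* $\mathcal A$ and $\mathcal B$ at $Y\in O$ if $\mathcal A_\alpha(Y)\ne\mathcal B_\alpha(Y)$. We write $\mathcal A\approx\mathcal B$ if no test separates them at any observable.

The agent receives $k$ copies of the system, all with the same unknown actual valuation $\mathcal A\in\mathcal T$.

**Definition 4 (Strategy).** A *strategy with $k$ copies* is a finite decision tree, executed as follows. Copy $i$ carries an accumulated test $\alpha_i$, initially empty. Each inner node names a copy $i$ and a possibly empty test $\beta$. At that node, $\alpha_i$ is replaced by $\alpha_i;\beta$, and the values of $\mathcal A_{\alpha_i}$ on $O$ select the next node.

The strategy is *exhaustive* for $E$ if $\mathcal A\approx\mathcal B$ whenever $\mathcal A,\mathcal B\in\mathcal T$ lead to the same leaf.

Equivalently, once the readings have been announced in $E$, we have $K\varphi\lor K\neg\varphi$ for every Boolean combination $\varphi$ of formulas $[\alpha]Y{=}y$ with $\alpha$ a test and $Y\in O$.

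**Definition 5 (Cost).** The *cost* $\kappa(L)$ is the least $k\ge1$ such that every model for $L$ has an exhaustive strategy with $k$ copies.

The strategy may depend on the model, adapt to the readings, and alternate between copies. Uncertainty about the laws can be represented too: give all endogenous variables a further exogenous parent, outside $M\cup O$, whose value selects the laws.

We now turn to the graphical side.

**Definition 6 (Signal path).** A *signal path* is a directed path $P$ in $G$, possibly a single vertex, that starts in $\mathcal U$, ends in $O$, and has no other vertex in $O$.

Its *core* is $c(P)=P\cap M$. Its *border* $\partial P$ is the set of $X\in M\setminus P$ from which some directed path with no interior vertex in $M$ leads to a vertex of $P$.

**Definition 7 (Dimension).** A set $W\subseteq M$ *isolates* $P$ if $\partial P\subseteq W$ and $W\cap P=\emptyset$. A linear order of $M$ isolates $P$ if one of its initial segments does, that is, if all of $\partial P$ precedes all of $c(P)$.

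The *dimension* $\dim L$ is the least $k\ge 1$ for which there are $k$ linear orders of $M$ such that every signal path is isolated by one of them.

Say that $P$ and $Q$ *clash* if $c(P)\cap\partial Q$ and $c(Q)\cap\partial P$ are both non-empty. No order isolates two clashing paths.

In Example 1, the button $B$ and the breakers $C_1,C_2$ are the exogenous parents of the sprinkler $S$. We have $M=\{B,C_1,C_2\}$ and $O=\{B,S\}$. The signal paths are $(B)$, $(C_1,S)$ and $(C_2,S)$, with borders $\emptyset$, $\{B,C_2\}$ and $\{B,C_1\}$. The last two clash, and the dimension is $2$.

## 5 Characterization

**Theorem 1.** *For every laboratory, $\kappa(L)=\dim L$. More precisely:*

*(i) Every model for $L$ has an exhaustive strategy with $\dim L$ copies that is non-adaptive, uses the copies one after another, and depends only on $L$ and the ranges.*

*(ii) Some model for $L$ has no exhaustive strategy with $k$ copies for any $1\le k<\dim L$.*

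The proof has two steps. Lemma 1 shows that any detectable difference can be detected by isolating a signal path. Lemma 2 shows that no signal path can be skipped. The idea of fixing everything off one path comes from the test paths of Angluin et al. [1,2]; see Section 7.

**Lemma 1.** *Let $\mathcal A\not\approx\mathcal B$ in a model for $L$. There are a signal path $P$ and an assignment $\gamma$ with domain $\partial P$ such that every test that extends $\gamma$ and sets no variable of $P$ separates $\mathcal A$ and $\mathcal B$.*

*Proof.* Fix a topological order of $G$. Let $Y$ be the first observable at which some test separates $\mathcal A$ and $\mathcal B$, and let $O'$ be the set of observables before $Y$. Under every test, the two valuations agree on $O'$.

Among the tests separating them at $Y$, choose $\alpha$ with a largest domain $W$. Let $H$ be $G$ with the vertices of $W\cup O'$ deleted. Write $X\preceq Z$ if $H$ has a directed path, possibly trivial, from $X$ to $Z$.

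Call $Z$ *split* if $\mathcal A_\alpha(Z)\neq\mathcal B_\alpha(Z)$. Split variables belong to $H$, and $Y$ is split. Every $X\in M\setminus W$ is split as well. Otherwise, by composition, we could enlarge $\alpha$ by setting $X$ to its common value.

**Claim 1.** *Let $X\in M\setminus W$ and $\beta=\alpha\cup\{X=\mathcal A_\alpha(X)\}$. Then $\mathcal A_\beta=\mathcal A_\alpha$, and $\mathcal B_\beta(Z)=\mathcal B_\alpha(Z)$ whenever $X\not\preceq Z$. The same holds with $\mathcal A$ and $\mathcal B$ exchanged.*

The first equation is composition. The second is clear for $Z\in W$. For $Z\in O'$ we have
$$\mathcal B_\beta(Z)=\mathcal A_\beta(Z)=\mathcal A_\alpha(Z)=\mathcal B_\alpha(Z).$$
Any remaining $Z$ with $X\not\preceq Z$ lies in $H$ and is not set by $\beta$. If it is exogenous, its value is unchanged. If it is endogenous, each of its parents $Z'$ satisfies $X\not\preceq Z'$. Induction along the topological order proves the claim.

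It follows that $X\preceq Y$ for every $X\in M\setminus W$. Otherwise $\beta$ would be a larger test separating at $Y$.

**Claim 2.** *Any two variables $X,Z\in M\setminus W$ are $\preceq$-comparable.*

Suppose they are not, and put
$$\beta=\alpha\cup\{X=\mathcal A_\alpha(X)\},\qquad \delta=\alpha\cup\{Z=\mathcal B_\alpha(Z)\},\qquad \varepsilon=\beta\cup\delta .$$
By Claim 1, $\mathcal B_\beta(Z)=\mathcal B_\alpha(Z)$, so composition gives $\mathcal B_\varepsilon=\mathcal B_\beta$. Symmetrically, $\mathcal A_\varepsilon=\mathcal A_\delta$. By the choice of $\alpha$, none of $\beta,\delta,\varepsilon$ separates at $Y$. Hence
$$\mathcal A_\alpha(Y)=\mathcal A_\beta(Y)=\mathcal B_\beta(Y)=\mathcal B_\varepsilon(Y)=\mathcal A_\varepsilon(Y)=\mathcal A_\delta(Y)=\mathcal B_\delta(Y)=\mathcal B_\alpha(Y).$$
This contradiction proves the claim.

Thus $H$ has a path that starts at a split variable, contains all of $M\setminus W$, and ends at $Y$. A split endogenous variable has a split parent, so we can extend this path backwards within $H$ to an exogenous variable. The resulting path $P$ avoids $O'$, and is therefore a signal path. Moreover $W=M\setminus P\supseteq\partial P$. Let $\gamma$ be the restriction of $\alpha$ to $\partial P$.

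Finally, let $D$ be the least set that contains $P$ and contains every non-manipulable parent of each of its members. All parents of members of $D$ lie in $D\cup\partial P$. A test that extends $\gamma$ and avoids $P$ sets no variable of $D$. By induction along the topological order, it produces the same values on $D$ as $\alpha$ does, both from $\mathcal A$ and from $\mathcal B$. So it separates them at $Y$. ∎

**Lemma 2.** *There is a model for $L$ containing a valuation $\mathcal A^0$ and, for each signal path $P$, a valuation $\mathcal A^P\not\approx\mathcal A^0$, such that the domain of any test separating $\mathcal A^P$ from $\mathcal A^0$ isolates $P$.*

*Proof.* We first treat a single path $P$, from $U$ to $Y$, using the values $0$ and $1$. For each $X\in\partial P$, choose a path from $X$ to $P$ whose interior avoids $M\cup P$. Let $G_P$ be the union of $P$ and these paths. The sources of $G_P$ are $U$ and the members of $\partial P$. The only edges of $G_P$ leaving vertices of $P$ are the edges of $P$.

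A variable with parents in $G_P$ computes the conjunction of those parents. Every other endogenous variable is constantly $0$. Compare the all-zero valuation with the one in which $U=1$ and all other exogenous variables are $0$.

Under a test with domain $W$, these valuations can differ only on $P$, whose only observable is $Y$. If $W$ meets $P$, they agree from that vertex onwards. If $W$ avoids $P$, the test sets no non-source of $G_P$, so
$$Y=U\land\bigwedge_{X\in\partial P}X.$$
Each $X\in\partial P$ is $0$ unless the test sets it. So the test separates the valuations exactly when it avoids $P$ and sets all of $\partial P$ to $1$.

Now take the product of these models. A value is a tuple of bits, one for each signal path, and the structural functions act coordinatewise. Let $\mathcal A^0$ be zero everywhere. Let $\mathcal A^P$ be the second valuation above in coordinate $P$, and zero in all other coordinates. A test on the product is a tuple of tests with a common domain. It separates $\mathcal A^P$ from $\mathcal A^0$ exactly when its $P$-coordinate does. ∎

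*Proof of Theorem 1.* (i) Take $\dim L$ orders as in Definition 7, one for each copy. On each copy, go through the initial segments of its order by increasing size, starting with the empty one. For each segment, try every assignment with that domain. The accumulated test is always the assignment just tried.

If $\mathcal A\not\approx\mathcal B$, some segment isolates the path given by Lemma 1, and some assignment to that segment extends $\gamma$. So $\mathcal A$ and $\mathcal B$ lead to different leaves.

(ii) Take an exhaustive strategy with $k$ copies for the model of Lemma 2, and execute it on $\mathcal A^0$. On each copy, the domains of the accumulated tests form a chain. They are therefore initial segments of one linear order of $M$.

If none of these $k$ orders isolated $P$, then $\mathcal A^P$ would give the same reading as $\mathcal A^0$ at every step, and would reach the same leaf. Since $\mathcal A^P\not\approx\mathcal A^0$, this is impossible. Hence $k\ge\dim L$. ∎

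The proof of (ii) applies already to one yes-or-no question: whether the actual valuation is $\mathcal A^0$. In the worst case, checking that a system behaves as specified takes as many copies as learning its entire behaviour.

For one observable, the dimension has a min–max form. Recall that the *width* of a finite partial order is the largest size of an antichain. By Dilworth's theorem [7], it is also the least number of chains covering the order.

**Lemma 3.** *Two signal paths with the same endpoint clash if neither core contains the other.*

*Proof.* Call them $P$ and $Q$, and let $X$ be the last vertex of $P$ in $M\setminus Q$. Follow $P$ from $X$ until it first meets $Q$. The vertices in between are outside $Q$, and hence outside $M$. So $X\in c(P)\cap\partial Q$. The other half is symmetric. ∎

**Theorem 2.** *Suppose $L$ has a signal path, and let $w$ be the width of the set of cores under inclusion. Then $\kappa(L)\le w$, with equality if $|O|=1$.*

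*Proof.* The set $M\setminus c(P)$ isolates $P$. For a chain of cores, these complements are initial segments of a single order. So $\dim L\le w$ by Dilworth's theorem. If $|O|=1$, Lemma 3 turns an antichain of cores into pairwise clashing paths. ∎

**Proposition 1.** *Let $m=|M|$ and $h=|M\setminus O|$. Then*
$$\kappa(L)\le\binom{m}{\lfloor m/2\rfloor}\qquad\text{and}\qquad\kappa(L)\le 2^h .$$
*For every $m$ some laboratory attains the first bound, and for every $h$ some laboratory attains the second.*

*Proof.* By Sperner's theorem [19], the subsets of an $m$-set have width $\binom m{\lfloor m/2\rfloor}$. So the first bound follows from Theorem 2. To attain it, take variables $U,V_1,\dots,V_m,Y$ with all forward edges and only $U$ exogenous. Put $M=\{V_1,\dots,V_m\}$ and $O=\{Y\}$. Every subset of $M$ is then a core.

For the second bound, use one order for each $I\subseteq M\setminus O$. It lists first $(M\setminus O)\setminus I$, then $M\cap O$ in topological order, and then $I$. Suppose $P$ ends at $Y$ and $c(P)\setminus O=I$. Then $c(P)\subseteq I\cup\{Y\}$, while $\partial P$ consists of proper ancestors of $Y$ outside $I$. So the order for $I$ isolates $P$.

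To attain it, take unobservable variables $U,V_1,\dots,V_h$ with all forward edges, where $U$ is exogenous and just the $V_i$ are manipulable. For each $I\subseteq\{V_1,\dots,V_h\}$, add a manipulable observable $Y_I$. Its parents are $U$, all the $V_i$, and all $Y_J$ with $J\subsetneq I$.

Let $P_I$ run from $U$ through exactly $I$ to $Y_I$, and let $I\ne J$. If $I\not\subseteq J$, any member of $I\setminus J$ lies in $c(P_I)\cap\partial P_J$. If $I\subsetneq J$, then $Y_I$ does. So the $2^h$ paths clash pairwise. ∎

Lemma 2 uses large ranges, but exponential cost also occurs without them.

**Proposition 2.** *For every $r\geq1$ there are a laboratory with one observable and a model for it with $3r+1$ binary variables in which every exhaustive strategy needs at least $\binom r{\lfloor r/2\rfloor}$ copies.*

*Proof.* The exogenous variables are $U_1,\dots,U_r$. The manipulable variables are $D_1,\dots,D_r$ and $V_1,\dots,V_r$, and the observable is $Y$. Write $I=\{i: D_i=1\}$, and let $\sigma$ be the truth value of "$U_i=D_i$ for all $i$". The laws are as follows.

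- Each $D_i$ is constantly $0$.
- If $i\notin I$, then $V_i=0$. If $i\in I$, then $V_i$ copies $V_j$ for the preceding member $j$ of $I$, or copies $\sigma$ if there is none.
- $Y=1$ exactly when $I\ne\emptyset$, $V_{\max I}=1$, and $V_i=1$ for all $i\notin I$.

Let $\mathcal T$ contain all complying valuations, and let $\mathcal A^J$ be the one with $\{i:U_i=1\}=J$.

For $J\neq\emptyset$, a test separates $\mathcal A^J$ from $\mathcal A^\emptyset$ exactly when it makes $I=J$, sets every $V_i$ with $i\notin J$ to $1$, and sets no $V_i$ with $i\in J$. In the execution on $\mathcal A^\emptyset$, an exhaustive strategy must reach such a test for every $J$ of size $\lceil r/2\rceil$. Since domains only grow, one copy serves at most one such $J$. ∎

The name "dimension" is justified by the next result. The *order dimension* of a finite partial order is the least number of linear orders whose intersection it is [8]. Equivalently, it is the least number of chains into whose product it embeds [20].

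**Proposition 3.** *From a finite partial order $Q$ with at least two elements, one can construct in polynomial time a laboratory whose cost is the order dimension of $Q$.*

*Proof.* For each $x\in Q$, take an unobservable exogenous variable $U_x$ with an observable child $R_x$. For each pair $x\not\le y$, add an observable $Y_{xy}$ with parents $U_x$ and all $R_z$ for $z\le y$. Just the $U_x$ are manipulable.

The signal paths $(U_x,R_x)$ have empty borders. The only others are the paths $(U_x,Y_{xy})$, with core $\{U_x\}$ and border $\{U_z:z\le y\}$. So $\dim L$ is the least number of linear orders of $Q$ such that, whenever $x\not\le y$, one of them puts $x$ after every $z\le y$.

Linear orders whose intersection is $Q$ have this property. Conversely, given $k$ orders with the property, let $g_i(y)$ be the last position in the $i$-th order of an element $z\le y$. Then $x\le y$ if and only if $g_i(x)\le g_i(y)$ for all $i$. So $Q$ embeds in a product of $k$ chains. ∎

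For instance, Schnyder [18] proved that a graph is planar if and only if its vertex–edge incidence order has dimension at most $3$. A graph is therefore planar exactly when three copies suffice in the corresponding laboratory.

## 6 Complexity

A diagram may have exponentially many signal paths, so Theorem 1 does not by itself give an efficient algorithm.

**Theorem 3.** *Consider the problem of deciding whether $\kappa(L)\le k$, given a laboratory $L$ and an integer $k\ge1$ in binary.*

*(i) For $k=1$, it is solvable in polynomial time.*

*(ii) For $|O|=1$, it is PSPACE-complete, even if all variables are manipulable.*

*(iii) In general, it is NEXPTIME-complete.*

*Proof.* (i) Write $X\lhd Z$ if some signal path has $X$ in its border and $Z$ in its core. Then $\dim L=1$ exactly when $\lhd$ is acyclic.

To decide $X\lhd Z$, try each vertex $Z'$ reachable from $X$ by a path with no interior vertex in $M$. Delete $X$ and all edges leaving observables. Then ask for a path from $\mathcal U$ to $O$ through both $Z$ and $Z'$. In an acyclic graph this takes a bounded number of reachability tests.

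(ii) If there is no signal path, the cost is $1$. Otherwise, by Theorem 2, we need the width of an order on $N\le2^{|M|}$ cores, whose elements and comparisons can be computed in polynomial space. The width is $N$ minus the size of a maximum matching in the bipartite graph of strict inclusions [12].

Padding reduces a threshold for bipartite matching to the existence of a perfect matching. For graphs with $n$ vertices, the latter has uniform circuits of size $n^{O(\log n)}$ and depth $O(\log^2n)$ [11], and so is decidable in polylogarithmic space. Recomputing input bits on demand gives polynomial space. Hardness is proved in Appendix A.1.

(iii) If $k\ge2^{|M|}$, accept. Otherwise guess $k$ orders and check every signal path. Hardness is proved in Appendix A.2. ∎

## 7 Discussion

The closest logical work is [4], which adds observable variables to epistemic causal models and axiomatizes what an agent learns by intervening. That logic describes the effect of given experiments. Our question quantifies over all strategies and counts the systems they consume.

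The distinction between experiments on one copy and on several goes back to Moore's work on automata [14]. He also observed that finding out one fact about an initial state can make another inaccessible. Lee and Yannakakis [13] determined the complexity of identifying the initial state of one explicitly given machine. For such machines, adaptive experiments can succeed where preset ones fail. Theorem 1 concerns the family of all systems with a given diagram, and shows that adaptivity saves no copies in the worst case over that family.

The closest technical work is on learning circuits by injecting values [1,2]. Its test path lemma says, for a deterministic circuit with one output, that if two values of a wire can be told apart, they can be told apart with only a path left free. Lemma 1 is a relative of that statement. It compares valuations that may differ at many variables at once, and allows several observables and variables that cannot be set. In [1,2] every query starts from the intact circuit, so there is no constraint on the order of queries.

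Bounds in causal discovery, such as those of Eberhardt, Glymour and Scheines [9], count experiments performed on fresh samples. Raghavan and Bareinboim [17] characterize the counterfactual distributions that can be sampled when each unit undergoes each mechanism at most once. Here a mechanism may run any number of times until it is overwritten. Pasechnyuk-Vilensky [16] studies sequences of interventions whose outcome depends on their order. In our setting the outcome depends only on the accumulated test, and the order determines which tests remain available.

The hardness proofs adapt two familiar techniques. One represents configurations by paths in a layered graph, as in path reconfiguration [5]. The other describes an exponentially large graph by narrow branching programs [10].

## 8 Conclusions

Because interventions in epistemic causal models are permanent, facts that can be learned separately need not be learnable together. We have shown that the worst-case number of copies needed to overcome this is determined by the signal paths of the diagram, and we have classified the complexity of computing it.

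Three restrictions delimit the result. The models are deterministic and recursive. The copies share one actual valuation, as when a device is restored from a saved state. Finally, the worst case ranges over all finite ranges. If the ranges are fixed in advance, the dimension is still an upper bound and the cost can still be exponential, but we have not determined its exact value.

## A Appendix

### A.1 Hardness in Theorem 3(ii)

We build a laboratory whose cores form the vertex–edge incidence order of a graph of machine configurations.

First note that the incidence order of a connected graph with $v$ vertices and $e$ edges has width $\max(v,e)$. The vertices form an antichain, and so do the edges. In a tree, the edges can be matched to distinct endpoints, which gives a cover by $v$ chains. Otherwise, take a spanning tree rooted at an endpoint of an edge outside it. Match the root to that edge and every other vertex to its parent edge. This gives a cover by $e$ chains. For a disconnected graph, the widths of the components add.

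**The machine.** Fix a PSPACE-complete language. Take a deterministic one-tape machine with tape alphabet $\Gamma$ that moves its head at every step and halts exactly on the members of the language. After padding, an input $w$ has length $n\ge2$ and its computation stays within cells $1,\dots,n$. We consider all configurations on these cells, and treat an attempt to leave them as halting.

Given $w$, modify the machine in two ways.

- It begins by sweeping right through fresh states $s_1,\dots,s_n$. In state $s_j$ it checks that it reads $w_j$, leaves the tape unchanged, and halts on a mismatch. It then returns to cell $1$ and runs as before. No other instruction enters a state $s_j$.
- All other states carry a step counter modulo $3$. Hence no two configurations are each other's successors.

Let $Q$ be the resulting set of states. Let $\mathcal C$ be the undirected graph joining each non-halting configuration to its successor. A component of $\mathcal C$ contains at most one halting configuration. It has $e-v=-1$ if it contains one, and $e-v=0$ otherwise.

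Call a configuration *initial* if its state is $s_1$ and its head is on cell $1$. It has no predecessor, and a configuration in any state $s_j$ has at most one. So the component of an initial configuration with a tape other than $w$ consists just of its own halting run. In particular, no component contains two initial configurations.

**The diagram.** Give the tape two dummy cells, $0$ and $n+1$, which always hold $\#$. Below, symbols range over the possible contents of the cell in question. The vertices are:

- *Left vertices* $\ell_{j,a}$ for $0\le j\le n-1$. Each has edges to all left vertices of index $j+1$.
- *Right vertices* $r_{j,a}$ for $2\le j\le n+1$. Each has edges to all right vertices of index $j+1$.
- *Head vertices* $y(i,q,a,b)$ for $1\le i\le n$ and $q\in Q$. Each has an edge from $\ell_{i-1,a}$ and edges to all right vertices of index $i+1$.
- *Head vertices* $x(i,q,b,c)$ for the same $i,q$. Each has edges from all left vertices of index $i-1$ and an edge to $r_{i+1,c}$.

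In both kinds of head vertex, $b$ is the scanned symbol. Add the *identity links*
$$y(i,q,a,b)\to x(i,q,b,c).$$
Add a *transition link*
$$y(i+1,q',b',c')\to x(i,q,b,c)$$
whenever one instruction turns either of the following situations into the other:

- cells $i,i+1$ hold $b,c$, and the head is on cell $i$ in state $q$;
- cells $i,i+1$ hold $b',c'$, and the head is on cell $i+1$ in state $q'$.

Finally, give each head vertex with $i=1$ and $q=s_1$ a twin, with the same left and right neighbours but no transition links. For each identity link $y\to x$ between such vertices, add the identity links $y\to x'$, $y'\to x$ and $y'\to x'$, where primes denote twins.

The diagram is acyclic and has polynomial size. Let $\ell_{0,\#}$ be its only exogenous variable and $r_{n+1,\#}$ its only observable. Let every variable be manipulable, so the cores are the vertex sets of signal paths.

**The paths.** A signal path is *short* if it has one head vertex, and *long* if it has two. There are no others. A short path spells out a configuration. Each configuration has one short path through a $y$-vertex and one through an $x$-vertex. An initial configuration has two more, through the twins.

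Every long path contains exactly two short ones.

- If it uses an identity link, delete either head vertex. The two results spell the same configuration.
- If it uses a transition link, delete either the $x$-vertex and $r_{i+1,c}$, or the $y$-vertex and $\ell_{i,b'}$. The two results spell adjacent configurations. Each edge of $\mathcal C$ arises in this way exactly once.

There are no other proper inclusions, because paths with the same head vertices have the same length.

So the cores form the incidence order of a graph $\mathcal C'$ whose vertices are the short paths. It is obtained from $\mathcal C$ by expanding each non-initial configuration into an edge, and each initial configuration into a $4$-cycle. In each component, this raises $e-v$ by the number of initial configurations.

Thus every component of $\mathcal C'$ has $e\le v$, with one possible exception. The component of the initial configuration with tape $w$ has $e=v+1$ exactly when the machine does not halt on $w$. The number of short paths is
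$$k=2n|Q||\Gamma|^n+2|\Gamma|^n .$$
By Theorem 2, $\kappa(L)\le k$ if and only if the machine halts on $w$. ∎

### A.2 Hardness in Theorem 3(iii)

We reduce from the following NEXPTIME-complete problem [15, Chapter 20]. The input is a finite set of tiles, horizontal and vertical compatibility relations, a tile $t_0$, and $N\ge2$ in binary. The question is whether the $N\times N$ square has a tiling with $t_0$ at the origin.

**From tilings to colourings.** Take a propositional atom $p_{z,t}$ for each cell $z$ and tile $t$. A tiling exists exactly when the following clauses are jointly satisfiable:

1. $\bigvee_t p_{z,t}$, for each cell $z$;
2. $p_{(0,0),t_0}$;
3. $\neg p_{z,t}\lor\neg p_{z+d,t'}$, whenever $d\in\{(1,0),(0,1)\}$, both cells lie in the square, and $(t,t')$ is forbidden in direction $d$.

Call the atoms, the literals and the clauses *items*, treating the three sorts as disjoint. We divide the items into polynomially many *families*. The atoms form one family, the literals another, and the clauses of kinds 1 and 2 one each. Clauses of kind 3 are grouped by $d$, $t$, $t'$ and the parity of $z$ in direction $d$. Distinct clauses in one family have no literal in common.

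Define a graph $H$ on the items. Two distinct items are adjacent unless they are

- an atom and one of its two literals,
- a clause and one of its literals, or
- two clauses from different families.

Let $k$ be the number of literals. We claim that $H$ is $k$-colourable exactly when the clauses are satisfiable.

In a $k$-colouring, each colour class contains exactly one literal, since the literals form a clique. Each atom shares its colour with one of its two literals, and we declare that literal false. Each clause also shares its colour with one of its literals. That literal is true, because atoms and clauses are adjacent. Conversely, given a satisfying assignment, give each atom the colour of its false literal, and each clause the colour of one of its true literals. This is a proper colouring.

**A local description of $H$.** Write cells as bit strings of length $n=O(\log N)$, with each coordinate least significant bit first. The *type* of a literal consists of its sign, its tile, and the parities of its two coordinates. The literals of any one item have distinct types. (The literals of an atom are its two literals, and a literal's only literal is itself.)

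Represent each family by a graph with $n$ layers, so that its items correspond bijectively to the paths from the first layer to the last. The $j$-th node on an item's path records the type of each of its literals and the $j$-th bit of that literal's cell. It also records the state of a deterministic left-to-right check of the parities, of the bound $N$, and, where relevant, of the addition of $d$ or equality with the origin.

An item mentions at most two cells, and these checks need only boundedly many bits of state. So the layered graphs have polynomial size and can be built in polynomial time. Delete all nodes that lie on no full path.

We declare certain nodes, in the same layer of different families, to be *opposed*. This relation is symmetric.

- Every atom node is opposed to every clause node.
- A literal node is opposed to an atom or clause node unless the latter records the same type with the same bit.
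- No other nodes are opposed.

Since the literals of an item have distinct types, two items from different families are adjacent in $H$ exactly when their paths contain opposed nodes.

**The laboratory.** For each family $f$, take an exogenous variable $U_f$ and an observable $Y_f$. For each node $v$, take manipulable variables $v^-,v^+$ and an observable $R_v$. No other variables are exogenous, observable or manipulable. The edges are:

- $v^-\to v^+$ and $v^-\to R_v$, for every node $v$;
- $v^+\to u^-$, for every edge $v\to u$ of a layered graph;
- $U_f\to v^-$ for $v$ in the first layer of $f$, and $v^+\to Y_f$ for $v$ in its last layer;
- $R_v\to u^+$, whenever $v$ and $u$ are opposed.

This diagram is acyclic: order it by layers, and within a layer put the variables $v^-$ first, then the $R_v$, then the $v^+$.

Each item $I$ in a family $f$ gives a signal path $P_I$ from $U_f$ to $Y_f$. Since the $R_v$ are observable, every other signal path consists of an initial segment of some $P_I$, ending at some $v^-$, followed by $R_v$. Its core is contained in $c(P_I)$ and its border in $\partial P_I$. Any order that isolates $P_I$ isolates it too, so only the paths $P_I$ matter.

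If $I$ and $J$ are adjacent in $H$, their paths clash. Within a family, this follows from Lemma 3, as the cores are distinct and have equal size. Across families, opposed nodes $v$ of $I$ and $u$ of $J$ give
$$v^-\in c(P_I)\cap\partial P_J,\qquad u^-\in c(P_J)\cap\partial P_I .$$

If $I$ and $J$ are distinct and non-adjacent, they lie in different families. Outside its own family, $\partial P_J$ contains only variables $v^-$ with $v$ opposed to a node of $J$. Hence $c(P_I)\cap\partial P_J=\emptyset$. So, for any independent set of items, the complement in $M$ of the union of their cores isolates all their paths at once.

It follows that $\dim L$ is the chromatic number of $H$. By Theorem 1, $\kappa(L)\le k$ if and only if the tiling exists. ∎
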